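# Greedy, Sampling, and Beam Search under Diminishing Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Yang, Xu and Hajiaghayi (2025) introduced *diminishing distance with more commons* (DDMC): appending the same token to two sequences of equal length never widens their utility gap. Their guarantees for greedy decoding also assume that a single wrong token is nearly harmless. We ask what a decoder can guarantee from DDMC alone.

The best possible ratio for a decoder that holds $w$ prefixes at a time is exactly $w/(w+1)$. A simple deterministic rule attains it, and for $w=1$ this rule is greedy. Randomization, bounded lookahead and taking the best of $N$ runs do not improve the ratio. Standard beam search has ratio $1/2$ at every width.

If utility never decreases as tokens are appended, greedy is still optimal among randomized single-path decoders, but repetition now helps. The optimal best-of-$N$ ratio is $1-\Theta(\log\log N/\log N)$. In this case a $(1-\varepsilon)$-approximation takes a beam of width $\Theta(1/\varepsilon)$, or $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ samples.

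## 1 Introduction

A large language model (LLM) writes its response one token at a time. The cheapest way to choose the tokens is greedy decoding. With more computation one can look ahead, sample several responses and keep the best, or maintain a beam of candidates. For an arbitrary utility function none of these methods has a guarantee, so comparing them requires some structure.

Shin et al. (2025) proposed such a structure, DDMC, and gave empirical evidence that it holds on average. They present it as a counterpart of sequence submodularity, under which greedy is a $(1-1/e)$-approximation (Alaei et al., 2021). Their analysis uses a second assumption, *small single-level deviation* (SSLD): the first departure from an optimal sequence changes the utility by only $O(1/\sqrt T)$, where $T$ is the learning horizon. This excludes tasks in which one token matters. They also ask for regimes in which another decoder provably beats greedy.

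We drop SSLD and ask: *what fraction of the optimum does DDMC itself guarantee, and which extra resources raise that fraction?* Our contributions are as follows.

- We determine the optimal ratio at every beam width. The algorithm is deterministic, and the lower bound covers randomized decoders with lookahead.
- We show that sampling, even with a fixed number of repetitions, does not beat greedy in the worst case.
- For increasing utilities, we show that one sample still does not beat greedy, and we determine the rate at which the best of $N$ samples approaches the optimum.

Section 2 gives the model. Sections 3 and 4 treat beams and sampling, and Section 5 gives applications. Related work is in Appendix A, and the proofs are in Appendix B.

### 1.1 Overview of results and techniques

The table lists worst-case ratios over all vocabulary sizes and lengths.

| Decoder | DDMC | Increasing DDMC |
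|---|---|---|
| Greedy, or top-$w$ beam search | $1/2$ | $1/2$ |
| Optimal sampler | $1/2$ | $1/2$ |
| Optimal best-of-$N$ sampling | $1/2$ | $1-\Theta\big(\frac{\log\log N}{\log N}\big)$ |
| Optimal deterministic, width $w$ | $\frac{w}{w+1}$ | $\frac{w}{w+1}$ |
| Optimal randomized, width $w$ | $\frac{w}{w+1}$ | $1-\Theta(1/w)$ |

Under DDMC, prefixes with similar utilities have similar futures. A prefix with higher utility need not have a better future. A good beam therefore *covers* the range of utilities, including the low ones. Our algorithm preserves a union of intervals exactly, so its error does not grow with the length of the response.

A sampler cannot branch, and must guess when to wait and when to advance. Guessing the levels at which to act would cost a factor depending on the length. For increasing utilities we show that it is enough to guess the *utility values* at which to act, because acting early is then almost harmless.

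## 2 Problem Setup

Let $\Sigma$ be a set of $n$ tokens, not including the end-of-sequence token EOS. We write $\mathbf y:\tau$ for concatenation and call $\mathbf y:\tau$ a *child* of $\mathbf y$. Level $k$ consists of the sequences in $\Sigma^k$, for $0\le k\le L$.

**Utility.** Fix the user's query. Let $u(\mathbf y)\ge0$ be the utility of the response obtained by ending $\mathbf y$ with EOS. We call it the *value* of $\mathbf y$, and set $\mathrm{OPT}=\max_{|\mathbf y|\le L}u(\mathbf y)$.

**Assumption 2.1 (DDMC).** For all $\mathbf y,\mathbf z\in\Sigma^k$ with $k<L$ and all $\tau\in\Sigma$,
$$|u(\mathbf y:\tau)-u(\mathbf z:\tau)|\le|u(\mathbf y)-u(\mathbf z)|.$$

This is the form that Shin et al. call DDMC′ and use for tokenized multi-armed bandits. We impose it only on sequences without EOS. It is equivalent to a recurrence
$$u(\mathbf y:\tau)=f_{k,\tau}(u(\mathbf y)),\qquad \mathbf y\in\Sigma^{k-1},$$
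in which each $f_{k,\tau}$ is 1-Lipschitz on the values occurring at level $k-1$. We specify instances by these maps.

We call $u$ *increasing* if $u(\mathbf y:\tau)\ge u(\mathbf y)$ always. This is the kind of monotonicity used in submodular maximization. It differs from the monotonicity assumption of Shin et al., which concerns tokens after EOS.

**Decoders.** A decoder with *width* $w$ and *lookahead* $h\ge 0$ starts from $Y_0=\{\emptyset\}$. At level $k$ it *holds* a nonempty set $Y_k$ of at most $w$ children of members of $Y_{k-1}$. To choose $Y_k$ it may use $n$, $L$, random bits, and the values of **all** sequences of length at most $k+h$. Its payoff $\mathrm{ALG}$ is the largest value it ever holds.

Thus the choice of tokens is irrevocable, and the best stopping point is remembered, as finished hypotheses are in beam search. For increasing $u$, the decoder can simply stop at level $L$. The broad access to values strengthens our lower bounds. Our algorithms have $h=0$ and make $O(nw)$ value queries per level.

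A *sampler* is a randomized decoder of width one. *Best-of-$N$* runs $N$ samplers, possibly with shared randomness, and receives the largest payoff. *Top-$w$ beam search* holds the $w$ children of highest value, and *greedy* is the case $w=1$.

**Ratio.** The ratio of a decoder on a class of utilities is the infimum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over all $n$, all $L$, and all $u$ in the class with $\mathrm{OPT}>0$. The parameters $w,h,N$ are fixed.

## 3 Beam Decoding

### 3.1 Greedy and top-$w$ beam search

DDMC alone gives greedy a constant ratio. Widening the beam in the usual way adds nothing in the worst case.

**Proposition 3.1.** *For every $w\ge1$, top-$w$ beam search has ratio exactly $1/2$, both on DDMC utilities and on increasing DDMC utilities.*

### 3.2 Covering the utility range

CoverBeam surrounds the value of each child with an interval and discards the children whose intervals are redundant.

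> **Algorithm 1: CoverBeam** (width $w$)
>
> Set $Y_0=\{\emptyset\}$ and $M_0=u(\emptyset)$. For $k=1,\dots,L$:
>
> 1. Query the set $C_k$ of all children of members of $Y_{k-1}$.
> 2. Set $M_k=\max\{M_{k-1},\max_{\mathbf y\in C_k}u(\mathbf y)\}$ and $r_k=M_k/w$.
> 3. Give each $\mathbf y\in C_k$ the interval $[u(\mathbf y)-r_k,\,u(\mathbf y)+r_k]\cap[0,\infty)$.
> 4. Let $Y_k$ be an inclusion-minimal subset of $C_k$ whose intervals have the same union as those of $C_k$.
>
> Return the best sequence held at any level.

**Theorem 3.2.** *Under DDMC, CoverBeam holds at most $w$ sequences at each level, makes at most $1+nwL$ queries, and achieves*
$$\mathrm{ALG}\ge\frac{w}{w+1}\,\mathrm{OPT}.$$
*For $w=1$ it is greedy.*

**Discussion.** The main version of DDMC in Shin et al. assigns separate utilities to unfinished prefixes and treats EOS as one more nonexpansive token. Our proof shows that every prefix has value within $M_k/w$ of a held prefix at the same level. In that version, with utilities in $[0,1]$, the best EOS-completion of a held prefix is therefore within $1/w$ of optimal.

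### 3.3 A matching lower bound

Two levels suffice against deterministic decoders: offer $w+1$ values, then reward one that was dropped.

**Proposition 3.3.** *On increasing DDMC utilities, for any lookahead, a decoder of width $w$ has ratio at most $w/(w+1)$ if it is deterministic, and at most $1-1/(4w)$ if it is randomized.*

A randomized decoder usually survives such a test. Repeating the test does not obviously help, since a decoder recovers from its mistake if it later reaches the same value as the optimal prefix. The next theorem uses a test from which no recovery is possible.

**Theorem 3.4.** *Let $w,m,R\ge1$ and $h\ge0$ be integers. There is a distribution over DDMC utilities with $n=w+1$ and $L=2mR(h+1)$ on which every decoder of width $w$ and lookahead $h$ satisfies*
$$\Pr\left[\mathrm{ALG}>\Big(\frac{w}{w+1}+\frac1m\Big)\mathrm{OPT}\right]\le m\,e^{-R/(w+1)}.$$
*Consequently, the optimal ratio at width $w$ is exactly $w/(w+1)$. This remains true for the best of any fixed number of runs.*

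The construction alternates two steps. The first spreads the current values over $w+1$ segments with alternating orientations. The second replaces each value by its truncated distance to a designated endpoint of a random segment. The orientations ensure that distance from the optimal path is never regained.

## 4 Sampling-based Decoding

By Theorem 3.4 with $w=1$, best-of-$N$ needs $N$ exponential in $L$ to beat $1/2$ by a constant. We therefore turn to increasing utilities, on which the values cannot be folded back down.

### 4.1 One sample

**Theorem 4.1.** *Let $m\ge2$. For every sampler with lookahead $h$, there is an increasing DDMC utility with $n=2$ and $L=m(h+1)$ on which*
$$\mathbb E[\mathrm{ALG}]\le\Big(\frac12+\frac1{\sqrt m}\Big)\mathrm{OPT}.$$
*Hence greedy has the optimal ratio among samplers on this class.*

### 4.2 Many samples

The performance of best-of-$N$ depends on the probability that one sample is nearly optimal. This probability can be forced to be very small.

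**Theorem 4.2.** *For every $m\ge1$ and $h\ge0$, there is a distribution over increasing DDMC utilities with $n=2$ and $L=m(m+1)(h+1)$ on which every sampler with lookahead $h$ satisfies*
$$\Pr\left[\mathrm{ALG}>\Big(1-\frac1{5m}\Big)\mathrm{OPT}\right]\le(4/m)^m.$$

We match this with a sampler that runs a short random program.

**Programs.** Fix an integer $m$ and a *unit* $\eta>0$. The *cell* of a sequence $\mathbf y$ is $\lfloor u(\mathbf y)/\eta\rfloor$. A *program* is a list of at most $m$ *instructions* $(a,b,t')\in\{0,\dots,m^2\}^3$. It maintains a *cap* $t$, initially $0$.

The *default child* of the current prefix is the child of largest value at most $t\eta$. If there is none, it is the child of smallest value. At each level the program examines its first unused instruction $(a,b,t')$.

- If the default child has cell $a$ and some child has cell $b$, the instruction *fires*. The program moves to a child with cell $b$, sets $t=t'$, and marks the instruction used.
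- Otherwise, or if no instruction remains, it moves to the default child.

All ties are broken by a fixed order on tokens.

> **Algorithm 2: ProgramSampler** (parameter $m=2^\ell\ge8$)
>
> Draw $\rho$ uniformly from $\{1,2,4,\dots,m/2\}$. For $k=1,\dots,L$:
>
> 1. Compute the value $g_k$ that greedy holds at level $k$.
> 2. If $g_k=0$, set $\Lambda_k=0$, append any token, and go to the next level.
> 3. Let $\Lambda_k$ be the least number of the form $\rho m^j$, $j\in\mathbb Z$, that is at least $2g_k$.
> 4. If $k=1$ or $\Lambda_k>\Lambda_{k-1}$, draw a fresh uniformly random program. Start it at the current prefix with unit $\eta=\Lambda_k/m^2$.
> 5. Append the token chosen by the current program.

The greedy path only supplies a scale. The sampler holds one prefix and makes at most $2n$ queries per level.

**Theorem 4.3.** *On every increasing DDMC utility, for all $n$ and $L$, ProgramSampler satisfies*
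$$\Pr\left[\mathrm{ALG}\ge\Big(1-\frac{16}m\Big)\mathrm{OPT}\right]\ge m^{-7m}.$$

The proof builds one good program in three steps.

*Step 1 (Repair).* At the first level where the program falls too far behind an optimal sequence, we add an instruction that imitates the optimal token. The comparison prefix is the fictitious extension of Shin et al.

*Step 2 (Early firing).* The new instruction may fire long before the intended level. In that case the old path stays in one cell during the intervening levels, and DDMC keeps the new path from drifting far.

*Step 3 (Progress).* Every two repairs raise the cap by more than a $2/m$ fraction of the range, so $m$ instructions suffice.

**Corollary 4.4.** *On increasing DDMC utilities, for any lookahead, the optimal best-of-$N$ ratio is $1-\Theta(\log\log N/\log N)$ as $N\to\infty$. Independent runs of ProgramSampler attain this rate.*

## 5 Applications

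### 5.1 Tokenized multi-armed bandits

In the tokenized multi-armed bandit of Shin et al., the utility $u$ is unknown. In each of $T$ rounds the learner submits a response $\mathbf y_t$ and observes $u(\mathbf y_t)$ plus independent zero-mean noise bounded by a constant. CoverBeam tolerates estimated values, so it can replace greedy in their explore-then-commit scheme.

**Corollary 5.1.** *Let $u$ be DDMC with values in $[0,1]$, and let $T\ge2$. Without SSLD, explore-then-commit with CoverBeam satisfies*
$$\frac{w}{w+1}\,T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tu(\mathbf y_t)=O\big(L\,(nw\log T)^{1/3}\,T^{2/3}\big).$$

### 5.2 LLM decoding

Our results answer the question of when another decoder provably beats greedy, within DDMC itself. Holding two prefixes raises the ratio from $1/2$ to $2/3$, provided they are chosen to cover the utility range.

The gain comes from branching. Best-of-$N$ also holds $N$ prefixes, but it cannot replace one of them by a second child of another. Width $\lceil1/\varepsilon\rceil-1$ gives a $(1-\varepsilon)$-approximation on every DDMC utility. Best-of-$N$ needs $N=(1/\varepsilon)^{\Theta(1/\varepsilon)}$ on increasing utilities. On general ones, no $N$ independent of $L$ suffices when $\varepsilon<1/2$. These are worst-case statements, and we make no claim about typical prompts.

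## 6 Conclusion

DDMC has its own approximation constants: $1/2$ for one prefix and $w/(w+1)$ for $w$ prefixes. For increasing utilities we also determined the rate at which repeated sampling approaches the optimum. One exact constant remains open. For randomized decoders of width $w\ge2$ on increasing utilities, we only place the optimal ratio between $1-1/(w+1)$ and $1-1/(4w)$.

## Appendix A Related work

**Theory of decoding.** The closest work is Shin et al. (2025), from which we take DDMC, the fictitious extension and the bandit model. Chen et al. (2024) justify decoding heuristics through a game against an adversarial token distribution. Trauger and Tewari (2025) study which decoders are consistent for which losses. He et al. (2026) analyze the query cost of a sampling-based beam search. Diversifying a beam is an established heuristic (Vijayakumar et al., 2016), and Theorems 3.2 and 3.4 identify an optimal form of it under DDMC.

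**Trimming state spaces.** Discarding nearby states is the basis of classical approximation schemes (Ibarra and Kim, 1975). For subset sum, Kellerer et al. (2003) prevent errors from accumulating by keeping the smallest and largest value in each bucket. CoverBeam uses the same principle for arbitrary nonexpansive maps, with a minimal interval cover giving the exact constant. Yang et al. (2019) bound regret in deterministic Lipschitz systems by covering numbers.

**Online algorithms.** Halldórsson et al. (2002) compare maintaining several solutions with and without copying, for online independent sets. Our comparison of beams with best-of-$N$ is of the same kind. Guessing a short program is the standard conversion from advice to randomization (Boyar et al., 2017). Each stage in Theorem 4.2 is a rising-price instance from online search (El-Yaniv et al., 2001). Garg and Pichkhadze (2019) study online decoding in ergodic Markov models, where lookahead does improve the ratio.

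## Appendix B Proofs

We make two reductions in the proofs of Proposition 3.3 and Theorems 3.4, 4.1 and 4.2.

First, we may assume $h=0$. Insert $h$ idle levels after each level, on which every token acts as the identity. This preserves DDMC, the increasing property and $\mathrm{OPT}$. At an original level, lookahead $h$ then reveals nothing about later original levels. Deleting the idle tokens turns a decoder for the padded instance into a decoder for the original instance with no lookahead, no greater width and the same payoff.

Second, against a distribution of instances we may fix the decoder's random bits (Yao, 1977).

### B.1 Proof of Proposition 3.1

Let $c_k$ be the best value held at level $k$, and let $M_k=\max_{j\le k}c_j$. We claim that every level-$k$ value is within $M_k$ of $c_k$. This is clear for $k=0$.

Let $\mathbf z$ be a best held sequence at level $k-1$. For any $\mathbf y\in\Sigma^{k-1}$ and any $\tau$, DDMC and induction give
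$$u(\mathbf y:\tau)\le u(\mathbf z:\tau)+M_{k-1}\le c_k+M_k.$$
Also $u(\mathbf y:\tau)\ge0\ge c_k-M_k$. This proves the claim. In particular, every level-$k$ value is at most $2M_k$, so the ratio is at least $1/2$.

For the converse, let $u(\emptyset)=0$. At level one, give value $0$ to one token and value $1$ to $w$ others. At level two, let every token apply $x\mapsto2-x$. This utility is increasing and DDMC, with $\mathrm{ALG}=1$ and $\mathrm{OPT}=2$. ∎

### B.2 Proof of Theorem 3.2

We prove a version with errors. Suppose that CoverBeam runs on estimates $\hat u\ge0$ with $|\hat u-u|\le\zeta$ on every queried sequence. We show that its output $\hat{\mathbf y}$ satisfies
$$u(\hat{\mathbf y})\ge\frac{w}{w+1}\mathrm{OPT}-(2L+2)\zeta.\tag{B.1}$$
The theorem is the case $\zeta=0$.

*(Width.)* By minimality, the estimates of the members of $Y_k$ are distinct. Write them as $0\le c_0<\dots<c_s$, and suppose $s\ge1$.

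We have $c_1>r_k$, since otherwise the interval of $c_1$ contains that of $c_0$. We also have $c_{i+2}-c_i>2r_k$, since otherwise the intervals of $c_i$ and $c_{i+2}$ cover that of $c_{i+1}$. Starting from $c_0$ or $c_1$ according to the parity of $s$, we get $c_s>sr_k$. Since $c_s\le M_k=wr_k$, it follows that $s<w$. Hence $|Y_k|\le w$, which also gives the query bound.

The right end of the union is preserved, so $Y_k$ contains a child of largest estimate. Thus $\hat u(\hat{\mathbf y})=M_L$, and for $w=1$ the algorithm is greedy.

*(Covering.)* We claim that each $\mathbf y\in\Sigma^k$ has some $\mathbf z\in Y_k$ with
$$|u(\mathbf y)-u(\mathbf z)|\le r_k+2k\zeta.\tag{B.2}$$
This holds at level $0$. At level $k$, induction and DDMC give $\mathbf c\in C_k$ with $|u(\mathbf y)-u(\mathbf c)|\le r_{k-1}+2(k-1)\zeta$.

Since $r_{k-1}\le r_k$ and $u(\mathbf y)\ge0$, some point of the interval of $\mathbf c$ is within $(2k-1)\zeta$ of $u(\mathbf y)$. That point lies in the interval of some $\mathbf z\in Y_k$, so it is within $r_k+\zeta$ of $u(\mathbf z)$. This proves (B.2).

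*(Ratio.)* Applying (B.2) to an optimal sequence gives $\mathrm{OPT}\le(1+1/w)M_L+(2L+1)\zeta$. Together with $u(\hat{\mathbf y})\ge M_L-\zeta$, this proves (B.1). ∎

### B.3 Proof of Proposition 3.3

Let $u(\emptyset)=0$, and give the $n$ tokens at level one the values $0,\dots,n-1$. At level two, every token sends one value $j$ to $n$ and all other values to $n-1$. This utility is increasing and DDMC, with $\mathrm{OPT}=n$.

Against a deterministic decoder, take $n=w+1$ and a value $j$ that it drops. Then $\mathrm{ALG}=w$. Against a randomized decoder, take $n=2w$ and $j$ uniform. The value $j$ is dropped with probability at least $1/2$, so $\mathbb E[\mathrm{ALG}]\le2w-1/2$. ∎

### B.4 Proof of Theorem 3.4

*(Construction.)* The tokens are $0,\dots,w$, and $u(\emptyset)=0$. There are phases $j=1,\dots,m$, each consisting of $R$ rounds. Phase $j$ uses the segments
$$J_i=[\,i(j+1),\ i(j+1)+j\,],\qquad i=0,\dots,w.$$
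Consecutive segments are at distance $1$. The *head* $c_i$ of $J_i$ is its right endpoint if $w-i$ is even, and its left endpoint otherwise. The other endpoint is its *tail*.

A round of phase $j$ begins with all values in $[0,j]$ and has two levels.

1. *Spread.* Token $i$ sends $t$ to the point of $J_i$ at distance $t$ from $c_i$.
2. *Fold.* Draw $I$ uniformly from $\{0,\dots,w\}$, independently of other rounds. Every token sends $x$ to $\min\{j,|x-c_I|\}$.

All these maps are 1-Lipschitz, and the round ends with values in $[0,j]$.

*(Effect of a round.)* Consider a sequence that enters with value $t$ and uses token $i$ at the spread level. If $i=I$, it leaves with value $t$. We claim that if $i\ne I$, it leaves with value at least $\min\{j,t+1\}$.

If $c_I$ lies beyond the head of $J_i$, its distance from the spread point is at least $t+1$. Suppose instead that it lies beyond the tail. The neighboring segment on that side has its head at its far end, and $c_I$ is that head or lies farther away. The distance then exceeds $j$. This proves the claim.

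*(The optimum.)* The sequence that uses token $I$ in every round keeps value $0$ between rounds. If it uses token $w$ at the last spread level instead, it reaches $w(m+1)+m$. Hence $\mathrm{OPT}\ge(w+1)m$.

*(The decoder.)* Call a round a *miss* if no sequence held at its spread level ends in token $I$. At most $w$ sequences are held, and they are chosen independently of $I$. So, conditionally on the past, each round is a miss with probability at least $1/(w+1)$. With probability at least $1-me^{-R/(w+1)}$, every phase contains a miss. Assume this event.

We show by induction on $j$ that all held sequences enter every round of phase $j$ with value at least $j-1$. This is trivial for $j=1$. By the claim, a full round never lowers a value. A miss in phase $j$ raises every held value from at least $j-1$ to $j$, which gives the statement for phase $j+1$.

A held value in $J_w$ during phase $j$ is therefore at most $c_w-(j-1)=w(j+1)+1$. Values in the other segments, and values after a fold, are smaller. Hence
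$$\mathrm{ALG}\le w(m+1)+1=\Big(\frac w{w+1}+\frac1m\Big)(w+1)m.$$

This proves the probability bound. For $N$ runs, apply a union bound, let $R\to\infty$, and then let $m\to\infty$. Theorem 3.2 gives the matching guarantee. ∎

### B.5 Proof of Theorem 4.1

Put $\lambda=1-m^{-1/2}$ and $H_k=\lambda^{-k}$. Draw $K$ uniformly from $\{1,\dots,m\}$, and let $u(\emptyset)=0$. Token $0$ always acts as the identity. Token $1$ applies $x\mapsto\max\{x,H_k-x\}$ at levels $k\le K$, and the identity afterwards. This utility is increasing and DDMC.

The values at a level $k\le K$ lie in $[0,H_k]$. Waiting at $0$ and using token $1$ at level $K$ gives $\mathrm{OPT}=H_K$.

Fix a deterministic sampler, and let $x_k$ be its value at level $k$ when $K=m$. Its value at level $k$ is the same whenever $K\ge k$, so $\mathrm{ALG}=x_K$. With $z_k=x_k/H_k\in[0,1]$,
$$\mathbb E[\mathrm{ALG}/\mathrm{OPT}]=\bar z:=\frac1m\sum_{k=1}^mz_k.$$

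We have $z_{k+1}\in\{\lambda z_k,\,1-\lambda z_k\}$. The potential $\Phi(z)=z(1-z)$ takes the same value at these two points, so $\Phi(z_{k+1})=\Phi(\lambda z_k)$ whatever the sampler does. Telescoping gives
$$(1-\lambda)\sum_{k=1}^m\big((1+\lambda)z_k^2-z_k\big)=\sum_{k=1}^m\big(\Phi(\lambda z_k)-\Phi(z_k)\big)=\Phi(\lambda z_m)-\Phi(z_1)\le\frac14.$$
By convexity,
$$(1+\lambda)\,\bar z\,\Big(\bar z-\frac1{1+\lambda}\Big)\le\frac1{4\sqrt m}.$$
Either $\bar z\le1/(1+\lambda)$, or the factor $(1+\lambda)\bar z$ exceeds $1$. In both cases,
$$\bar z\le\frac1{2-m^{-1/2}}+\frac1{4\sqrt m}\le\frac12+\frac1{\sqrt m}.$$
Averaging over the sampler's random bits, some value of $K$ gives the required instance. ∎

### B.6 Proof of Theorem 4.2

*(Construction.)* There are $m$ stages of $m+1$ levels each. A stage begins with a *base* $B$ such that all values lie in $[B,B+m]$ and the value $B+m$ occurs. Initially $B=0$ and $u(\emptyset)=m$.

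For each stage, draw $K$ independently and uniformly from $\{1,\dots,m\}$, and put $B'=B+3m+K$. The $j$-th level of the stage acts as follows.

- If $j\le K$, token $0$ is the identity. Token $1$ adds $3m+j$ to values in $[B,B+m]$ and fixes all other values.
- If $j>K$, both tokens apply $x\mapsto\max\{x,B'\}$.

No map lowers a value, and only token $1$ at a level $j\le K$ needs a Lipschitz check. The values present then lie in the low zone $[B,B+m]$ or the high zone $[B+3m,B+5m]$. The map is a translation on each zone. Values in different zones are at least $2m$ apart, and their images both lie in the high zone, which has length $2m$. So DDMC holds.

The stage ends with all values in $[B',B'+m]$. The value $B'+m$ is reached from $B+m$ by first using token $1$ at level $K$. So $B'$ is a valid base for the next stage, and $\mathrm{OPT}\le m+4m^2\le5m^2$.

*(Deficits.)* Between stages, define the *deficit* of a value $x$ as $B+m-x$. If a sequence first uses token $1$ at a level $j\le K$ of the stage, its deficit changes from $t$ to $\min\{m,t+K-j\}$. Otherwise its deficit becomes $m$. A final deficit of $m$ means that
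$$\mathrm{ALG}=\mathrm{OPT}-m\le\Big(1-\frac1{5m}\Big)\mathrm{OPT}.$$

*(Counting.)* Fix a deterministic sampler, and let $K_i$ be the draw in stage $i$. Let $j_i$ be the first level $j\le m$ of stage $i$ at which the sampler would use token $1$ if $K_i=m$, with $j_i=\infty$ if there is none. Then $j_i$ is a function of $K_1,\dots,K_{i-1}$. During the first $K_i$ levels of the stage, the sampler behaves as if $K_i=m$.

A final deficit below $m$ therefore requires the numbers $d_i=K_i-j_i$ to be nonnegative integers with sum at most $m-1$. There are $\binom{2m-1}{m}\le4^m$ such vectors. Each vector determines $K_1,K_2,\dots,K_m$ in turn. Hence at most $4^m$ of the $m^m$ equally likely instances give a final deficit below $m$. ∎

### B.7 Proof of Theorem 4.3

The proof uses Lemma B.1, which is stated and proved below. Assume $\mathrm{OPT}>0$.

Since $u$ is increasing, $g_k$ and $\Lambda_k$ are nondecreasing. By Section B.1, every level-$k$ value is at most $2g_k$. Each power of two has the form $\rho m^j$ for exactly one of the $\ell$ choices of $\rho$. So with probability $1/\ell$, the scale $\Lambda_L$ is the least power of two that is at least $2g_L$. Fix this $\rho$. Then
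$$\mathrm{OPT}\le\Lambda_L<4g_L\le4\,\mathrm{OPT}.$$

Let $k$ be the last level at which a program is drawn. It depends only on $u$ and $\rho$, and that program has unit $\eta=\Lambda_L/m^2$. If $k>1$, all values at level $k-1$ lie between $0$ and $\Lambda_{k-1}\le\Lambda_L/m=m\eta$. If $k=1$, that level has only one value.

Lemma B.1 therefore applies to whichever prefix the sampler holds at level $k-1$. It gives a program that ends within $4m\eta\le16\,\mathrm{OPT}/m$ of the optimum. The last program is drawn independently of that prefix, from a set of size at most
$$2(m^2+1)^{3m}\le2e^{3/m}m^{6m}\le4m^{6m}.$$
The success probability is thus at least $1/(4\ell m^{6m})\ge m^{-7m}$. ∎

**Lemma B.1.** *Let $u$ be increasing and DDMC, with $\mathrm{OPT}\le m^2\eta$. Suppose that any two values at level $k_0$ differ by at most $2m\eta$. Then, from every prefix at level $k_0$, some program ends with value at least $\mathrm{OPT}-4m\eta$.*

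*Proof.* Rescale so that $\eta=1$. Fix an optimal sequence of length $L$, and let $o_k$ be the value of its prefix of length $k$. Put $r_i=2m+2i$.

We construct instruction lists $\Pi_0,\Pi_1,\dots$ and levels $T_0<T_1<\cdots$. The list $\Pi_i$ has $i$ instructions, and its run from the given prefix satisfies three conditions:

1. All $i$ instructions have fired by level $T_i$.
2. The resulting cap $t_i$ is at most $o_{T_i}$.
3. The value at level $T_i$ is within $r_i$ of $o_{T_i}$.

The empty list satisfies them with $T_0=k_0$ and $t_0=0$.

*(Repair.)* Let $p_k$ be the value of the run of $\Pi_i$ at level $k$. If $|p_k-o_k|\le r_i$ for all $k\ge T_i$, stop. Otherwise let $T=T_{i+1}$ be the first level after $T_i$ at which this fails.

Append the $T$-th optimal token to the run's prefix at level $T-1$, and call the resulting value $z$. By DDMC, $|z-o_T|\le r_i$. The run takes the default child at level $T$, so $p_T\le\max\{t_i,z\}\le o_T+r_i$. The failure must therefore be downward:
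$$p_T<o_T-r_i\le z.\tag{B.3}$$
Moreover $z>t_i$, since otherwise the default child would have value at least $z$. Define $\Pi_{i+1}$ by appending the instruction
$$(a,b,t_{i+1})=\big(\lfloor p_T\rfloor,\lfloor z\rfloor,\lfloor o_T\rfloor\big).$$
Its entries lie in $\{0,\dots,m^2\}$. We have $b\ge a$ and $b\ge t_i$, and condition 2 holds.

*(Early firing.)* The runs of $\Pi_i$ and $\Pi_{i+1}$ agree until the new instruction fires. If it has not fired before level $T$, it fires at $T$. So it fires at some level $\kappa\le T$, which gives condition 1.

The default child at level $\kappa$ has value $p_\kappa$ and cell $a$. Since $p_k$ is nondecreasing and $\lfloor p_T\rfloor=a$,
$$a\le p_k<a+1\qquad(\kappa\le k\le T).$$

Let $q_k$ be the value of the run of $\Pi_{i+1}$. Then $q_k\ge b$ for $k\ge\kappa$. Put $D=\max\{b+1,t_{i+1}\}-a\ge1$. We claim that
$$|q_k-p_k|\le D\qquad(\kappa\le k\le T).$$
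One side follows from $p_k-q_k<a+1-b\le1$. The other side holds at $\kappa$, because $q_\kappa<b+1$ and $p_\kappa\ge a$.

Suppose the claim holds at some $k<T$. Append to the new run the token that the old run uses at level $k+1$. By DDMC, this child has value at most $p_{k+1}+D$. The new run takes its default child, so
$$q_{k+1}\le\max\{t_{i+1},\,p_{k+1}+D\}=p_{k+1}+D,$$
where we used $t_{i+1}\le a+D$. This proves the claim. At level $T$ it gives
$$o_T-r_i-1<b\le q_T<a+1+D=\max\{b+2,\,t_{i+1}+1\}\le o_T+r_i+2,$$
which is condition 3.

*(Progress.)* From level $T_{i+1}$ on, the run of $\Pi_{i+1}$ has value at least $b\ge t_i$. If another repair is needed, (B.3) for that repair gives $o_{T_{i+2}}>t_i+r_{i+1}$. Taking integer parts,
$$t_{i+2}\ge t_i+r_{i+1}>t_i+2m.$$
If $\Pi_{m+1}$ were constructed, we would have $t_{m+1}>2m\lfloor(m+1)/2\rfloor\ge m^2$, contradicting $t_{m+1}\le\mathrm{OPT}$. So the construction stops at some $i\le m$. Then $\Pi_i$ is a program, and its final value is at least $o_L-r_i\ge\mathrm{OPT}-4m$. ∎

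### B.8 Proof of Corollary 4.4

Let $m$ be the largest power of two with $m^{8m}\le N$, so that $m=\Theta(\log N/\log\log N)$. By Theorem 4.3, the probability that $N$ independent runs all fail is at most $\exp(-Nm^{-7m})\le1/m$. The ratio is at least $1-17/m$.

Conversely, let $m$ be the least positive integer with $(m/4)^m\ge2N$, which is again $\Theta(\log N/\log\log N)$. By Theorem 4.2 and a union bound, with probability at least $1/2$ none of the $N$ samplers exceeds $(1-1/(5m))\mathrm{OPT}$. The ratio is at most $1-1/(10m)$. ∎

### B.9 Proof of Corollary 5.1

Run CoverBeam, answering each query with the mean of $S$ fresh rewards, clipped to $[0,1]$. Then submit its output in all remaining rounds. Exploration takes at most $(1+nwL)S$ rounds.

At most $T$ estimates are formed. Apply Hoeffding's inequality to each one, conditionally on the past. With probability at least $1-1/T$, all of them have error at most $\zeta=O(\sqrt{\log T/S})$. By (B.1), the quantity in the corollary is at most
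$$(1+nwL)S+(2L+2)\zeta T+1.$$
This also covers the case in which exploration does not finish. For $T\ge nw$, choose $S=\lceil(T/(nw))^{2/3}(\log T)^{1/3}\rceil$. For $T<nw$, the trivial bound $T$ suffices. ∎
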